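# The Limits of Independent Concept Extraction under Concept-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent identifiability guarantees for concept extraction require all candidate models to share one base noise kernel. In this work, we determine how far this requirement can be weakened for linearly mixed, independent, non-Gaussian concepts. We let the law of the noise depend arbitrarily on the concepts, assuming only that it is rotation invariant. Feature equivalence then no longer implies Blackwell equivalence. Nevertheless, we prove that any number of concept directions can be identified, provided that there are at least three features and the concepts have all moments. We then construct examples showing that these conditions cannot be relaxed. Identifiability fails with two features. In every dimension, it also fails with any fixed finite number of moments, and with arbitrarily small uncertainty about the shape of the noise.

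## 1 INTRODUCTION

Linear methods for concept extraction assign to each concept a direction in the feature space of a neural network. Tasks such as steering act along these directions, so it matters whether the data determine them.

Squires and Ravikumar (2026) cast this question as identifiability of a latent concept generative model. Their meta-theorem assumes *Blackwell reducibility*: every mixing kernel is an injective map followed by one shared, measure-separating base kernel. The extension by Yi et al. (2026) keeps a version of this assumption. The meta-theorem covers additive noise with a fixed Gaussian law, and it recovers the theorem of Comon (1994) on independent component analysis (ICA). However, the unexplained part of an activation need not have a fixed law, e.g. it may grow when a concept is strongly active.

In this work, we consider the model
$$Z=GC+\varepsilon\in\mathbb R^p,$$
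where the concepts $C_1,\dots,C_d$ are independent and the conditional law of $\varepsilon$ given $C$ is rotation invariant. The dependence of this law on $C$ is unknown and unrestricted. One special case is the heteroscedastic decoder $\mathcal N(Gc,\sigma^2(c)I)$.

The guarantees for noisy ICA that we know of take the noise to be independent of the sources. They allow Gaussian noise of unknown covariance (Kagan et al., 1973; Forré, 2026), or non-Gaussian noise with restricted dependence between its coordinates (Bonhomme and Robin, 2009; Gassiat et al., 2022). Mesters and Zwiernik (2024) and Ribot et al. (2025) instead relax independence to zero patterns in cumulant tensors, which our noise need not preserve. Component-dependent variances can be handled in finite spherical Gaussian mixtures (Hsu and Kakade, 2013). For continuous location-scale mixtures, differential equations obstruct recovery of the mixing measure (Le et al., 2026; Nguyen and Nguyen, 2026). We show that the directions can survive this obstruction, and we find where they stop surviving.

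**Contributions.** We make three contributions:

1. We show that this model lies outside the reach of Blackwell equivalence. In the square case, even the posterior mean of the concepts is not identifiable (Section 3).
2. We prove that the directions are identifiable for $p\ge3$ and any $d$ when the concepts have all moments. With $4d^2$ moments and injective $G$, at most one direction is lost (Section 4.1).
3. We construct matching counterexamples for the dimension, the moments, and the shape of the noise (Section 4.2). In particular, no finite number of moments suffices, and the unit-variance ICA class of Squires and Ravikumar becomes non-identifiable under this noise in every dimension $p\ge2$.

## 2 NOTATION

**Vectors.** We write $e_1,\dots,e_p$ for the standard basis. The product $s\cdot t=\sum_j s_jt_j$ is bilinear, also on $\mathbb C^p$. A vector $t\in\mathbb C^p$ is **null** if $t\cdot t=0$. In that case $x\mapsto(t\cdot x)^k$ is harmonic. The symbol $\lesssim$ hides a constant factor.

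**Distributions.** We write $\hat f(\xi)=\int e^{i\xi\cdot y}f(y)\,dy$, and $\varphi$ for the standard Gaussian density. The $k$th cumulant is $\kappa_k$. Constants count as Gaussian.

We use the following form of the theorem of Marcinkiewicz (1939): a variable with all moments and only finitely many nonzero cumulants is Gaussian. See Theorem 3.17 of Forré (2026) and the paragraph after it.

## 3 ISOTROPIC CONCEPT MODELS

### 3.1 Basic Definitions

An **isotropic model** $\mathsf M$ consists of a **dictionary** $G=(g_1,\dots,g_d)\in\mathbb R^{p\times d}$ and a law for $(C,\varepsilon)$ such that $(C,O\varepsilon)$ has the same law for every orthogonal $O$. Equivalently, the joint characteristic function
$$\Phi(s,\eta)=\mathbb E\,e^{is\cdot C+i\eta\cdot\varepsilon}$$
depends on $\eta$ only through $|\eta|$. The concepts have characteristic function $\Phi(s,0)$, and the features have characteristic function $\Phi(G^\top t,t)$.

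Following Squires and Ravikumar (2026), the **concept distribution** $Q$ is the law of $C$, and the **mixing kernel** $K$ is the law of $Z$ given $C$. Two models are **feature equivalent** if they give $Z$ the same law. The model $(Q,K)$ is **Blackwell coarser** than $(Q',K')$ if some Markov kernel $T$ satisfies $Q'=TQ$ and $K=K'T$ $Q$-almost everywhere. **Blackwell equivalence** means that this holds in both directions.

We let $\mathcal M_m(d,p)$ denote the class of isotropic models in which:

- the columns of $G$ are nonzero and pairwise non-parallel;
- the concepts are independent, and none is Gaussian;
- each concept has a finite $m$th absolute moment, where $m=\infty$ means all moments.

No moments are required of the noise. The subclass with injective $G$ is $\mathcal M^{\rm inj}_m(d,p)$. When comparing two models, we call a column, and its concept, **matched** if it is parallel to a column of the other dictionary.

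### 3.2 Failure of Blackwell Equivalence

For Blackwell reducible classes, feature equivalence implies Blackwell equivalence (Squires and Ravikumar, 2026). Here this conclusion fails at every sufficiently regular square model.

**Proposition 1.** *Let $\mathsf M$ be an isotropic model with invertible $G$, such that $(C,\varepsilon)$ has a positive continuous density and finite second moments. There is a feature equivalent isotropic model with the same $G$ and $Q$, but a different posterior mean $\mathbb E[C\mid Z=\cdot\,]$. Neither model is Blackwell coarser than the other.*

The proof, in Appendix B.1, uses a null perturbation in the manner of Le et al. (2026). Thus, a guarantee for the dictionary cannot be obtained by first finding a transition between the two models.

## 4 MAIN RESULTS

### 4.1 Identifiability of the Dictionary

Harmonic polynomials are unchanged by averaging over spheres. Their expectations therefore do not see the noise, however it depends on the concepts. With three features, these expectations are enough.

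**Theorem 1.** *Let $p\ge3$, and let $\mathsf M\in\mathcal M_\infty(d,p)$ and $\mathsf M'\in\mathcal M_\infty(d',p)$ be feature equivalent. Then $d=d'$, and the dictionaries agree up to relabeling and scaling.*

*Suppose also that $G$ is injective, and relabel and rescale so that $G'=G$. Then $\kappa_k(C_j)=\kappa_k(C'_j)$ for all $j$ and all $k\ne2$. The variances also agree, unless $d=p$ and the columns of $G$ are orthogonal.*

With finitely many moments, most harmonic expectations are undefined. We replace them by expectations with positive weights, and compare their rates of divergence.

**Theorem 2.** *Let $p\ge3$ and $m=4d^2$, and let $\mathsf M,\mathsf M'\in\mathcal M^{\rm inj}_m(d,p)$ be feature equivalent. Then at most one column of $G$ is unmatched. If $d<p$, every column is matched.*

Both proofs are in Appendix A.

### 4.2 Lower Bounds

**Dimension.** Comon's theorem holds in the plane, but Theorem 1 does not. There, non-Gaussian concepts can have the full rotational ambiguity of Gaussian ones.

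**Theorem 3.** *There is one law for $(C,\varepsilon)$, with positive concept densities, such that all orthogonal $G\in\mathbb R^{2\times2}$ give feature equivalent models in $\mathcal M^{\rm inj}_\infty(2,2)$.*

*Proof.* Let $C_1$ have density $\frac12(1+c^2)\varphi(c)$. Independently, let $C_2$ have characteristic function $e^{-s^2/2}/(1+s^2/2)$, i.e., a Gaussian plus a Laplace variable.

Given $C$, let $\varepsilon=0$ with probability $1/(1+C_1^2)$. Otherwise, let $\varepsilon=\sqrt{2V}N$, for a fresh standard exponential $V$ and $N\sim\mathcal N(0,I_2)$. This vector has characteristic function $1/(1+|\eta|^2)$. Since $c^2\varphi(c)$ has transform $(1-s^2)e^{-s^2/2}$,
$$\Phi(s,\eta)=\frac{e^{-|s|^2/2}}{1+s_2^2/2}\left[\frac12+\frac{1-s_1^2}{2(1+|\eta|^2)}\right]=\frac{e^{-|s|^2/2}}{1+|\eta|^2}\cdot\frac{2+|\eta|^2-s_1^2}{2+s_2^2}.$$
At $(s,\eta)=(G^\top t,t)$ we have $|\eta|^2-s_1^2=s_2^2$. Hence the features have characteristic function $e^{-|t|^2/2}/(1+|t|^2)$ for every orthogonal $G$. ∎

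The two concept laws form a *van Dantzig pair*: their characteristic functions are $f(s)$ and $1/f(is)$. Such pairs were studied by Lukacs (1968).

**Moments.** Classical ICA needs no moments (Kagan et al., 1973), so one might expect the assumption in Theorem 1 to be an artifact of the proof. Our main construction shows that it is not, and that the exceptional column in Theorem 2 does occur.

**Theorem 4.** *For every $p\ge2$ and every finite $m$, there are feature equivalent models in $\mathcal M^{\rm inj}_m(p,p)$, with positive concept densities, whose dictionaries are*
$$G=(e_1,\dots,e_{p-1},\,e_1+2e_p),\qquad G'=(e_1,\dots,e_{p-1},\,2e_1+e_p).$$

See Appendix B.2 for the proof. Intuitively, $p-1$ concepts have polynomial tails of very high order. The noise uses their rare large values to cancel, exactly, the non-Gaussianity of the last concept.

With heavier tails, every direction can be lost, so Theorem 2 also needs a moment condition.

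**Example 1 (Cauchy concepts).** Let $\theta$ be uniform on the unit sphere in $\mathbb R^3$. The function $\exp(-\mathbb E|s+\eta\cdot\theta|)$ is the characteristic function of a symmetric $1$-stable vector in $\mathbb R^{1+3}$ (Samorodnitsky and Taqqu, 1994, Section 2.4). Take three independent copies $(C_j,\varepsilon_j)$, and put $\varepsilon=\sum_j\varepsilon_j$. This law is isotropic, and its concepts are independent standard Cauchy variables.

By Archimedes' theorem, $\eta\cdot\theta$ is uniform on $[-|\eta|,|\eta|]$. Therefore
$$\mathbb E|s+\eta\cdot\theta|=\frac{|\eta|^2+s^2}{2|\eta|}\qquad\text{for }|s|\le|\eta|,\ \eta\ne0.$$
Summing over the three copies gives $\Phi(G^\top t,t)=e^{-2|t|}$ for every orthogonal $G$.

**Shape.** By a linear change of variables, Theorem 1 also covers noise $\Sigma^{1/2}\varepsilon$ for any *known* positive definite $\Sigma$. Classically, an *unknown* $\Sigma$ is harmless when the noise is Gaussian and independent of the concepts. These two extensions cannot be combined.

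**Theorem 5.** *Let $p\ge2$, $\delta>0$, $u=(e_1-e_2)/\sqrt2$, and $\Sigma=I+\delta uu^\top$. Let $e^{-\psi}$ be any smooth non-Gaussian density with $\psi''\ge1$. There are two models in $\mathcal M^{\rm inj}_\infty(p,p)$ such that the first has dictionary $I$ and i.i.d. concepts with density $e^{-\psi}$, and*
$$C+\Sigma^{1/2}\varepsilon\ \overset{d}{=}\ G'C'+\varepsilon',\qquad G'=\Big(\tfrac{e_1+e_2}{\sqrt2},\tfrac{e_1-e_2}{\sqrt2},e_3,\dots,e_p\Big).$$

See Appendix B.3 for the proof. Two directions move by $45^\circ$, however small $\delta$ is. The noise variance in this construction is of order $1/\delta$.

## 5 METHODOLOGICAL IMPLICATIONS

Suppose that the concepts and the noise have finite $k$th moments. By the mean value property, the $k$th cumulant form of $Z$ at a null vector $t$ equals $\sum_j\kappa_k(C_j)(g_j\cdot t)^k$. Restricting to null vectors amounts to keeping the trace-free part of the cumulant tensor. Hence, a loss that matches only trace-free cumulants needs no model for the noise.

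Our results also separate two uses of concepts. Under Theorem 1, the directions used for additive steering are determined by the data. By Proposition 1, the readout of concept values need not be.

## 6 DISCUSSION

We have shown that the ICA guarantee extends to arbitrary concept-dependent isotropic noise. The extension needs three features, all moments, and a known noise shape, and it identifies the dictionary but not the extractor. Two directions remain open.

**The number of moments.** We have not optimized the value $4d^2$ in Theorem 2, and we do not know whether a constant suffices.

**Finite samples.** Our guarantees are for the population setting. Rates would require quantitative assumptions on the cumulants and on the separation of the columns.

## A DEFERRED PROOFS (IDENTIFIABILITY)

### A.1 Harmonic Moments

**Lemma 1.** *Let $X=GC$ and $X'=G'C'$ come from feature equivalent isotropic models. Let $h$ range over the complex harmonic polynomials that are homogeneous of degree $k$.*

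*(i) If $h(X)$ and $h(X')$ are integrable, their expectations agree.*

*(ii) If $k\ge3$, there are random variables $W_L,W'_L\in[0,1]$, not depending on $h$, which increase to $1$ as $L\to\infty$. They satisfy $W_L\lesssim L^2/|X|^2$ and $W'_L\lesssim L^2/|X'|^2$. Moreover,*
$$\mathbb E[h(X)W_L]=\mathbb E[h(X')W'_L]$$
*whenever $h(X)/(1+|X|^2)$ and $h(X')/(1+|X'|^2)$ are integrable.*

*Proof.* Let $\Omega_n(r)=\mathbb E e^{ir\theta_1}$, for $\theta$ uniform on the unit sphere in $\mathbb R^n$. For $\theta$ uniform on the unit sphere in $\mathbb R^p$, the Hecke–Bochner formula (Stein and Weiss, 1971, Chapter IV) states that
$$\mathbb E[h(\theta)e^{i\theta\cdot x}]=\gamma_{k,p}\,i^k\,h(x)\,\Omega_{p+2k}(|x|),\qquad\gamma_{k,p}>0.\tag{1}$$
By isotropy, the characteristic function of $Z$ at $\rho\theta$ is $\mathbb E[e^{i\rho\theta\cdot X}\Omega_p(\rho|\varepsilon|)]$. Average this against $h(\theta)$. For each $\rho>0$, we find that
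$$\mathbb E\big[h(X)\,\Omega_{p+2k}(\rho|X|)\,\Omega_p(\rho|\varepsilon|)\big]\tag{2}$$
is the same in both models. Letting $\rho\to0$ proves (i), by dominated convergence.

For (ii), the left side of (1) is bounded in $x$, so $|\Omega_{p+2k}(r)|\lesssim r^{-k}$. Since $k\geq3$, we get $\int_0^\infty|\Omega_{p+2k}(r)|\,r\,dr<\infty$. Take $\rho=|N|/L$ for an independent $N\sim\mathcal N(0,I_2)$. The density of $\rho$ is at most $L^2\rho$, so
$$\mathbb E_N|\Omega_{p+2k}(\rho|X|)|\lesssim\min(1,L^2/|X|^2).$$
Define $W_L=\mathbb E_N[\Omega_{p+2k}(\rho|X|)\,\Omega_p(\rho|\varepsilon|)]$, and define $W'_L$ in the same way. The last bound lets us average (2) over $N$ by Fubini's theorem, which gives the claimed equality.

Finally, let $U$ and $\tilde U$ be the first two coordinates of independent uniform points on the unit spheres in $\mathbb R^{p+2k}$ and $\mathbb R^p$. Integrating over $N$ first gives
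$$W_L=\mathbb E_{U,\tilde U}\exp\Big(-\big||X|U+|\varepsilon|\tilde U\big|^2/(2L^2)\Big).$$
This lies in $[0,1]$ and increases to $1$. ∎

### A.2 Powers of Linear Forms at Null Vectors

The next lemma uses the classical Wronskian method for powers of polynomials, as in Newman and Slater (1979).

**Lemma 2.** *Let $f_1,\dots,f_n\in\mathbb C[z]$ be pairwise coprime, of degree two, and nonzero at $0$. Let $k\ge n^2$. If $z^{n^2}$ divides $\sum_i a_if_i^k$, then every $a_i$ is zero.*

*Proof.* We first show that the powers are linearly independent. Otherwise, take a minimal dependent subfamily, of size $r\ge2$. The Wronskians of any $r-1$ of its members are nonzero multiples of one polynomial, of degree at most $2k(r-1)$. This polynomial is divisible by $f_i^{k-r+2}$ for each of the $r$ members. By coprimality, $2r(k-r+2)\le2k(r-1)$. This says $k\le r(r-2)<n^2$, a contradiction.

So the Wronskian $w$ of all $n$ powers is nonzero. Choosing a basis of their span with distinct degrees shows that $\deg w\le2kn-n(n-1)$. Also, $w$ is divisible by $\prod_if_i^{k-n+1}$, which has degree $2kn-2n(n-1)$ and is nonzero at $0$. Thus $w$ vanishes at $0$ to order at most $n(n-1)$. A nontrivial combination divisible by $z^{n^2}$ would force this order to be at least $n^2-n+1$. ∎

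**Lemma 3.** *Let $p\ge3$, and let $E\subseteq\mathbb R^p$ be a subspace of dimension at most $p-2$. Let $v_1,\dots,v_n\in\mathbb R^p\setminus E$ be pairwise non-parallel. There is a polynomial curve $t(z)$ of null vectors such that $t(0)$ annihilates $E$ and the polynomials $f_i(z)=v_i\cdot t(z)$ satisfy the hypotheses of Lemma 2.*

*Proof.* Choose orthonormal $a,b\in E^\perp$ with $v_i\cdot a\ne0$ for all $i$. For $i\ne j$, the vector $y_{ij}=(v_j\cdot a)v_i-(v_i\cdot a)v_j$ is nonzero and orthogonal to $a$. Choose a unit vector $c\perp a,b$ with $c\cdot y_{ij}\ne0$ whenever $b\cdot y_{ij}=0$. The projections of the $v_i$ onto $\operatorname{span}(a,b,c)$ are then pairwise non-parallel. Put
$$t(z)=(1-z^2)a+i(1+z^2)b+2zc.$$
This vector is null and nonzero for all $z$, and $t(0)=a+ib$ annihilates $E$. Since $v_j\cdot a\neq0$, the constant and leading coefficients of each $f_j$ are nonzero.

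At a common root of two of the polynomials, $t(z)$ would be annihilated by two independent real vectors in $\operatorname{span}(a,b,c)$. It would then be a nonzero complex multiple of a real vector, which cannot be null. ∎

### A.3 Proof of Theorem 1

For null $t$, Lemma 1(i) gives $\mathbb E(t\cdot X)^k=\mathbb E(t\cdot X')^k$ for all $k$. Take formal logarithms of the exponential generating series. By independence,
$$\sum_j\kappa_k(C_j)(g_j\cdot t)^k=\sum_j\kappa_k(C'_j)(g'_j\cdot t)^k.\tag{3}$$

**Directions.** Rescale the concepts so that parallel columns of the two dictionaries are equal. Let $v_1,\dots,v_n$ be the distinct columns, and substitute into (3) the curve from Lemma 3 with $E=\{0\}$. By Lemma 2, an unmatched concept has $\kappa_k=0$ for all $k\ge n^2$. It is then Gaussian, which is excluded. So all columns of both dictionaries are matched.

**Cumulants.** Let $G'=G$ be injective, and put $\delta_j=\kappa_k(C_j)-\kappa_k(C'_j)$. The form $P(t)=\sum_j\delta_j(g_j\cdot t)^k$ vanishes at all null vectors. The polynomial $t\cdot t$ is irreducible for $p\ge3$, so it divides $P$. Suppose that $\delta\ne0$, so that $P\neq0$.

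- The case $k=1$ is impossible by degree.
- Let $k\ge3$. If at most two $\delta_j$ are nonzero, then $P$ is a product of linear forms. Otherwise, $P$ is a Fermat form in at least three independent variables, and is irreducible of degree $k$. Neither is divisible by $t\cdot t$.
- If $k=2$, then $G\operatorname{diag}(\delta)G^\top=\lambda I$ with $\lambda\ne0$. Hence $d=p$ and $G^\top G$ is diagonal. ∎

### A.4 Proof of Theorem 2

Suppose that some column is unmatched and at most $p-2$ columns of $G$ are matched. A contradiction will prove both assertions.

Let $E$ be the span of the matched columns. The unmatched columns of the two dictionaries form a family of $n\le2d$ pairwise non-parallel vectors. By injectivity, none lies in $E$. Take $t(z)$ from Lemma 3, and write $f_j=g_j\cdot t(z)$ and $f'_j=g'_j\cdot t(z)$.

We work in the ring $\mathcal R=\mathbb C[z]/(z^{m+1})$. Since $m\ge n^2$, Lemma 2 gives the following fact.

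$(*)$ *For $k>m$, the powers $f_j^k$ and $(f'_j)^k$ of all the unmatched columns are linearly independent over $\mathbb C$ in $\mathcal R$.*

Each coefficient in $z$ of $(t(z)\cdot x)^k$ is harmonic and homogeneous of degree $k$ in $x$. For matched $j$, we have $f_j(0)=0$. Hence, when we expand $(t(z)\cdot X)^k=(\sum_jf_jC_j)^k$ in $\mathcal R$, every surviving monomial $C^\beta$ has degree at most $m$ in the matched concepts. The same holds in the second model.

**Case 1: all unmatched concepts of both models have all moments.** Every surviving monomial is integrable, by independence. By Lemma 1(i), the series
$$\sum_k\frac{y^k}{k!}\,\mathbb E(t(z)\cdot X)^k\in\mathcal R[[y]]$$
is the same in both models. It factors as $\prod_j\mu_j(yf_j)$, where $\mu_j$ is the exponential moment series of $C_j$, truncated at degree $m$ for matched $j$.

Take formal logarithms. Matched factors contribute nothing to the coefficient of $y^k$ for $k>m$, because $f_j^{m+1}=0$ in $\mathcal R$. Thus, for $k>m$,
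$$\sum_{j\text{ unmatched}}\kappa_k(C_j)f_j^k=\sum_{j\text{ unmatched}}\kappa_k(C'_j)(f'_j)^k.$$
By $(*)$, all these cumulants vanish. The unmatched concepts are then Gaussian, a contradiction.

**Case 2: some unmatched concept lacks a moment.** Let $k$ be the least even integer such that an unmatched concept of either model has an infinite $k$th moment. Then $k\ge m+2$, and all unmatched concepts have finite moments of order $k-2$.

Injectivity gives $|C_j|\lesssim|X|$. So each surviving monomial satisfies $|C^\beta|/(1+|X|^2)\lesssim|C^{\beta'}|$ for some $\beta'\le\beta$ of total degree $k-2$. The right side is integrable, so Lemma 1(ii) applies.

For unmatched concepts, define the finite nonnegative numbers
$$A_j(L)=\mathbb E[C_j^kW_L],\qquad A'_j(L)=\mathbb E[(C'_j)^kW'_L].$$
Let $S_L$ be the sum of all of them. By monotone convergence, $S_L\to\infty$.

Consider a surviving monomial other than these pure powers. If all its exponents are at most $k-2$, it is integrable, so its weighted expectation is $O(1)$. Otherwise it is $C_j^{k-1}C_i$, with $j$ unmatched and $i\ne j$. By Cauchy–Schwarz and independence,
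$$\mathbb E\big[|C_j^{k-1}C_i|W_L\big]\le A_j(L)^{1/2}\big(\mathbb EC_j^{k-2}\,\mathbb EC_i^2\big)^{1/2}=O(S_L^{1/2}).$$
Lemma 1(ii) therefore gives, coefficientwise in $\mathcal R$,
$$\sum_{j\text{ unmatched}}A_j(L)f_j^k-\sum_{j\text{ unmatched}}A'_j(L)(f'_j)^k=O(S_L^{1/2}).$$
Divide by $S_L$ and pass to a subsequence along which the weights converge. The limiting weights sum to one, so we obtain a nontrivial relation, contradicting $(*)$. ∎

## B DEFERRED PROOFS (LOWER BOUNDS)

### B.1 Proof of Proposition 1

Let $F(c,w)$ be the density of $(C,\varepsilon)$. Let $b(c,w)$ be a smooth, compactly supported density that is radial in $w$. Define $f$ by
$$\hat f(s,\eta)=|\eta|^2\big(|\eta|^2-|G^{-\top}s|^2\big)\,\hat b(s,\eta).$$
Then $f$ is a real combination of derivatives of $b$. It is compactly supported and radial in $w$, and it has integral zero. For small $\alpha>0$, the function $F+\alpha f$ is thus the density of an isotropic model. Since $\hat f(s,0)=0$ and $\hat f(G^\top t,t)=0$, the concept and feature distributions are unchanged.

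The function $\mathbb E[Ce^{it\cdot Z}]$ changes by
$$-i\alpha\nabla_s\hat f(G^\top t,t)=2i\alpha|t|^2\,\hat b(G^\top t,t)\,G^{-1}t.$$
This is nonzero for small $t\ne0$, so the posterior means differ.

Suppose that one model is Blackwell coarser than the other under $T$. Draw $C\sim Q$ and $\tilde C\sim T(\cdot\mid C)$, so that $\tilde C\sim Q$. Both mixing kernels have mean $Gc$ at almost every $c$. Taking means in the kernel identity gives $\mathbb E[\tilde C\mid C]=C$. Hence
$$\mathbb E|\tilde C-C|^2=\mathbb E|\tilde C|^2-\mathbb E|C|^2=0.$$
The two mixing kernels then agree almost everywhere, contradicting $f\ne0$. ∎

### B.2 Proof of Theorem 4

Fix an even integer $\nu>\max(m,1)$, and let $n=p+1$. Let
$$\zeta(y)\propto(1+|y|^2/\nu)^{-(n+\nu)/2}$$
be the Student density on $\mathbb R^n$. Its transform is $\hat\zeta(\xi)=\mathbb Ee^{-V|\xi|^2/2}$, where $\nu/V$ is chi-squared with $\nu$ degrees of freedom. We first record a standard multiplier estimate.

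**Lemma 4.** *Let $a$ be either a polynomial, or a smooth function on $\mathbb R^n\setminus\{0\}$ that is homogeneous of degree at least $\nu$. Then $a\hat\zeta=\hat u$ for a function $u$ with $|u|\lesssim\zeta$.*

*Proof.* Every derivative of $\zeta$ is bounded by a multiple of $\zeta$, which handles polynomials.

In the second case, we use
$$|\partial^\beta e^{-V|\xi|^2/2}|\lesssim|\xi|^{-|\beta|}e^{-V|\xi|^2/4}.$$
Since $1/V$ has all moments, $\mathbb Ee^{-V|\xi|^2/4}$ decays faster than any power of $|\xi|$. Hence $a\hat\zeta$ is integrable, and $|\partial^\beta(a\hat\zeta)|\lesssim|\xi|^{\nu-|\beta|}$ for every $\beta$. In particular, its inverse transform $u$ is bounded.

Split $a\hat\zeta$ by a smooth dyadic partition into pieces supported where $|\xi|\asymp r$, for $r\in2^{\mathbb Z}$. Bounding each piece directly, or after $n+\nu+1$ integrations by parts, gives
$$|u(y)|\lesssim\sum_r r^{n+\nu}\min\{1,(r|y|)^{-n-\nu-1}\}\lesssim|y|^{-n-\nu}.\qquad∎$$

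Let $G=(e_1,\dots,e_{p-1},g)$ be invertible. We construct a model in $\mathcal M_m^{\rm inj}(p,p)$ with dictionary $G$ whose features have characteristic function
$$e^{-(g\cdot t)^2/2}\prod_{j<p}\hat\zeta(t_j,t).\tag{4}$$
This is the feature distribution that one would obtain from a Gaussian last concept.

**An algebraic identity.** Let $q(s)=|G^{-\top}s|^2$ and $\ell=2p\nu$. The coefficient of $s_p^2$ in $q$ is positive. So, modulo $q$, the monomial $s_p^2$ lies in the ideal generated by $s_1,\dots,s_{p-1}$. Raise this relation to the power $p\nu$. Each resulting term is divisible by some $s_j^\nu$ with $j<p$. Therefore
$$s_p^\ell=q(s)A(s)+\sum_{j<p}s_j^\nu B_j(s),\tag{5}$$
where $A$ and $B_j$ are real homogeneous polynomials of degrees $\ell-2$ and $\ell-\nu$.

**The model.** Let $\chi_0$ be a smooth real function with $\chi_0(0)=0$ and $\chi_0=1$ on $[1/2,1]$. Put $\chi(\sigma,\eta)=\chi_0\big(|\eta|^2/(\sigma^2+|\eta|^2)\big)$, and define
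$$\Pi(s,\eta)=|\eta|^2A(s)+\sum_{j<p}\chi(s_j,\eta)\,s_j^\nu B_j(s).$$
Here $\chi(s_j,\eta)s_j^\nu$ is set to zero at $(s_j,\eta)=0$. We have $\Pi(s,0)=0$. Since $|t_j|\le|t|$, identity (5) gives $\Pi(G^\top t,t)=(g\cdot t)^\ell$. For $\alpha>0$, set
$$\Phi(s,\eta)=\big(1+\alpha s_p^\ell-\alpha\Pi(s,\eta)\big)\,e^{-s_p^2/2}\prod_{j<p}\hat\zeta(s_j,\eta).$$
Then $\Phi(0,0)=1$, the function $\Phi$ is radial in $\eta$, and $\Phi(G^\top t,t)$ equals (4).

**Positivity.** We must show that $\Phi$ is a characteristic function for small $\alpha$. Let
$$J(c_1,\dots,c_{p-1},w)=\big(\zeta(c_1,\cdot)*\dots*\zeta(c_{p-1},\cdot)\big)(w).$$
This is a positive density with transform $\prod_{j<p}\hat\zeta(s_j,\eta)$.

The function $\Pi$ is a finite sum of terms $s_p^r\prod_{j<p}a_j(s_j,\eta)$, with $r\le\ell-2$ and each $a_j$ as in Lemma 4. By that lemma, $\prod_{j<p}(a_j\hat\zeta)(s_j,\eta)$ is the transform of a convolution in $w$ whose modulus is at most a multiple of $J$. Also, $s_p^re^{-s_p^2/2}$ is the transform of $(-i)^r\mathrm{He}_r\,\varphi$, where $\mathrm{He}_r$ is the monic Hermite polynomial.

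Thus $\Phi=\hat F$ for an integrable $F$. This function is real, because $\Phi$ is real and even. Since $4$ divides $\ell$, there is a constant $D$, independent of $\alpha$, with
$$F\ \ge\ J\,\varphi(c_p)\Big[1+\alpha\big(\mathrm{He}_\ell(c_p)-D(1+|c_p|^{\ell-2})\big)\Big].$$
The coefficient of $\alpha$ in the bracket is bounded below on $\mathbb R$. So $F>0$ for small $\alpha$.

**The concepts.** Since $\Pi(s,0)=0$,
$$\Phi(s,0)=(1+\alpha s_p^\ell)\,e^{-s_p^2/2}\prod_{j<p}\hat\zeta(s_j,0).$$
Hence the concepts are independent. The first $p-1$ are Student variables with $\nu$ degrees of freedom, and the last has density $(1+\alpha\mathrm{He}_\ell)\varphi$. All are non-Gaussian, with positive densities and finite $m$th moments.

**Two dictionaries.** Carry out this construction for $g=e_1+2e_p$ and for $g=2e_1+e_p$. We now use a linear relation among quadratic forms, as in the analysis of a Gaussian source by Wang and Seigal (2024):
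$$(t_1+2t_p)^2+6t_1^2+3\sum_{1<j<p}t_j^2=(2t_1+t_p)^2+3|t|^2.\tag{6}$$
In the first model, add an independent $\mathcal N(0,6)$ variable to $C_1$, and independent $\mathcal N(0,3)$ variables to $C_j$ for $1<j<p$. In the second model, add an independent $\mathcal N(0,3I)$ vector to the noise.

Both models remain isotropic, with positive concept densities and finite $m$th moments. The modified concepts remain non-Gaussian, since their $\nu$th moments are infinite. By (4) and (6), the two models are feature equivalent. ∎

### B.3 Proof of Theorem 5

We use the Skorokhod embedding of Bass (1983), which takes bounded time for Lipschitz images of a Gaussian (Ankirchner and Strack, 2011; Hariya, 2014). We apply it conditionally.

Let $S=(C_1+C_2)/\sqrt2$ and $Y=(C_1-C_2)/\sqrt2$. Given $S=s$, the density of $Y$ is proportional to $e^{-\psi_s}$, where
$$\psi_s(y)=\psi\big((s+y)/\sqrt2\big)+\psi\big((s-y)/\sqrt2\big).$$
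This function is even and satisfies $\psi_s''\ge1$. By the contraction theorem of Caffarelli (2000), the increasing map $\Gamma_s$ that transports $\mathcal N(0,1)$ to such a law is $1$-Lipschitz.

Realize $Y=\Gamma_S(B_1)$ for a Brownian motion $B$ independent of $S$, and take $C_3,\dots,C_p$ independent of both. Since $\mathbb E[Y\mid S]=0$, Itô's formula gives
$$Y=\int_0^1a_r\,dB_r,\qquad a_r=\mathbb E[\Gamma_S'(B_1)\mid S,B_r]\in[0,1].$$
Let $\tau=\int_0^1a_r^2\,dr\le1$. For real $y$, the exponential martingale of $iy\int a\,dB$ is bounded. Hence
$$\mathbb E\big[e^{iyY+y^2\tau/2}\mid S\big]=1.\tag{7}$$

Take fresh independent variables $V_0\sim\mathrm{Unif}[1,2]$, $N_0\sim\mathcal N(0,1)$, and $N\sim\mathcal N(0,I_p)$. Put $V=1-\tau+V_0$ and
$$Z=C+\sqrt V N_0\,u+\sqrt{V/\delta}\,N.$$

**First model.** Given $(C,V)$, the noise $Z-C$ has law $\mathcal N(0,(V/\delta)\Sigma)$. So $Z=C+\Sigma^{1/2}\varepsilon$, where $(C,\varepsilon)$ is isotropic.

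**Second model.** We also have $Z=G'C'+\varepsilon'$, where
$$C'=(S,\;Y+\sqrt VN_0,\;C_3,\dots,C_p),\qquad\varepsilon'=\sqrt{V/\delta}\,N.$$
This model is isotropic, because $N$ is independent of $(C',V)$. By (7),
$$\mathbb E[e^{iyC'_2}\mid S]=\mathbb E\,e^{-y^2(1+V_0)/2}.$$
So $C'_2$ is independent of $S$, and it is a non-Gaussian scale mixture of Gaussians. The remaining concepts are independent of this pair by construction. Finally, $S$ is non-Gaussian by Cramér's theorem, which states that independent summands of a Gaussian variable are Gaussian. All the concepts have all moments, which completes the proof. ∎
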